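# LIE–TROTTER SUMS OF SADDLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** McLinden showed that closed proper saddle functions can be added when the relative interiors of their domains meet. For convex functions it is enough that the domains meet, and by a theorem of Kato and Masuda the flow of the sum is then obtained by alternating the flows of the summands. We show that for saddle functions on Euclidean space this procedure can produce an essentially arbitrary monotone flow. After finitely many variables are adjoined, every contraction semigroup of bounded speed on a product of two compact convex sets is the Lie–Trotter sum of two saddle functions whose domains meet in that product. One summand is bounded on its domain, the other is the indicator of a subspace, and both of McLinden's candidates for their sum are constant on the product. For a Lipschitz, strongly monotone field, one additional maximizing variable suffices. The bound obtained for the first summand is optimal up to an absolute factor.

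**Introduction.** A closed saddle function is really an equivalence class $[K]$, with a least element $\underline K$ and a greatest element $\overline K$. Two classes therefore have two natural candidates for a sum, one formed from the least elements and one from the greatest. McLinden [10, Theorem 1] proved that the candidates are equivalent when the relative interiors of the domains meet, and that the subdifferentials then add. For the closely related operation of composition with a linear map, he used the function $x^y$ to show that equivalence can fail when the domains merely meet.

That example leaves room for hope. The classes it produces differ only by additive constants, so they have the same subdifferential and generate the same flow. Moreover, flows can be added without choosing representatives: one runs them alternately and lets the time step tend to zero. Kato and Masuda [4] proved that for closed proper convex functions this yields the flow of the sum as soon as the domains have a common point. One might thus expect the product formula to extend McLinden's addition, at least up to constants, and certainly when his two candidates differ by a constant.

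We show that even in this case the limit can be any contraction semigroup of bounded speed on the common domain, when that domain is compact. It need not be the flow of a saddle function at all. For instance, it can be a uniform rotation of two minimizing variables.

Product formulas for maximal monotone operators with a maximal monotone sum were proved, under invariance assumptions, by Brezis and Pazy [3] and Kobayashi [5]. The counterexamples known to us, such as those of Kurtz and Pierre [8] and of Matolcsi and Shvidkoy [9], are infinite-dimensional. The closest is [9], where a unitary group alternated with an orthogonal projection is shown to diverge. Our examples also use a projection, but they are finite-dimensional and their limits can be prescribed. Krauss [6] represented every maximal monotone operator by a saddle function on the diagonal $x=y$. That constraint ties maximizing to minimizing variables and is excluded from McLinden's calculus. We use only product subspaces.

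The results are stated and discussed in §1 and proved in §2.

**1. Results and discussion.** Saddle functions are concave-convex, and the terminology is that of Rockafellar [11]. If $K$ is closed and proper, the operator
$$A_K(X,Y)=\{(-X^*,Y^*)\mid (X^*,Y^*)\in\partial K(X,Y)\}$$
depends only on $[K]$ and is maximal monotone, and its domain is dense in $\operatorname{dom}K$ [11, §37]. The inclusion $\dot w+A_Kw\ni0$ therefore generates a semigroup $S_K(t)$ of nonexpansive maps of $\operatorname{cl}\operatorname{dom}K$ [2]. Write $P_K$ for the nearest point projection onto this set. The *Lie–Trotter sum* of $[K_1]$ and $[K_2]$ is
$$\lim_{h\downarrow0}F_h^{\lfloor t/h\rfloor},\qquad F_h=S_{K_2}(h)P_{K_2}S_{K_1}(h)P_{K_1},$$
at the points where the limit exists. Under McLinden's hypothesis, $F_{t/k}^k$ converges to the flow of $[K_1+K_2]$ on the closure of its domain. The standard argument for this is recalled at the end of §2.

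Our second summand will be the indicator saddle function of a product subspace $V=V_1\times V_2$. Writing $K$ for the first summand and $P_V$ for the orthogonal projection, we then have
$$F_h=P_VS_K(h)P_K .$$

Let $E=R^m\times R^n$ and $N=m+n$, where $m$ or $n$ may be zero. Fix $\rho,\Lambda>0$ and a nonempty compact convex set $Z=C\times D\subset E$ on which $|z|\le\rho$. Denote by $\mathcal S(Z,\Lambda)$ the set of semigroups $S$ of nonexpansive maps of $Z$ into itself that satisfy
$$|S(t)z-z|\le\Lambda t\qquad(z\in Z,\ t\ge0).$$
If $M:Z\to E$ is continuous and monotone with $|M|\le\Lambda$, and $N_Z$ is the normal cone operator, then the flow of $\dot z+Mz+N_Z(z)\ni0$ belongs to this set.

The function $K$ will be defined on $(R^m\times R^{d_1})\times(R^n\times R^{d_2})$. We identify $E$ with the subspace on which the $d_1+d_2$ auxiliary variables vanish. Call $(K,V)$ a *pair over $Z$ with bound $B$* if

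(a) $K$ is closed and proper, $\operatorname{dom}K$ is closed, and $|K|\le B$ on $\operatorname{dom}K$;

(b) $V$ is a product subspace containing $E$, and $V\cap\operatorname{dom}K=Z$;

(c) $\underline K=-B$ and $\overline K=B$ on $Z$.

For such a pair, McLinden's two candidates have domain $Z$ and are constant there. Each generates the flow that leaves every point of $Z$ at rest.

**Theorem 1.** *For every $S\in\mathcal S(Z,\Lambda)$ there is a pair $(K,V)$ over $Z$ with bound $700\rho\Lambda$ whose Lie–Trotter sum on $Z$ is $S$. One can take $d_1=d_2=2N+2$, with $V_1$ and $V_2$ hyperplanes. Moreover, for each $T>0$,*
$$\sup_{z\in Z,\ kh\le T}|F_h^kz-S(kh)z|=O(h^{1/4})\qquad(h\downarrow0).$$

The limit may also fail to exist, and a single pair can exhibit all of these flows.

**Theorem 2.** *There is a pair over $Z$, with the same bound and dimensions as in Theorem 1, that has the following property. For every $S\in\mathcal S(Z,\Lambda)$ there is a sequence $h_j\downarrow0$ such that*
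$$F_{h_j}^{\lfloor t/h_j\rfloor}z\to S(t)z$$
*uniformly for $z\in Z$ and bounded $t$. Also, for each fixed $t>0$, every such map $S(t)$ is the uniform limit on $Z$ of a subsequence of $(F_{t/k}^k)_{k\ge1}$.*

If we no longer ask that $K$ be bounded or that its domain meet $V$, all restrictions on the flow disappear.

**Theorem 3.** *Let $M$ be any maximal monotone operator on $E$, and let $S$ be the flow of $\dot z+Mz\ni0$. With the dimensions and the subspace $V$ of Theorem 1, there is a closed proper saddle function $K$ such that $F_h^{\lfloor t/h\rfloor}z\to S(t)z$ for every $z\in\operatorname{cl}\operatorname{dom}M$, uniformly for bounded $t$.*

We return to domains that meet. Without maximizing variables, the theorem of Kato and Masuda applies. The case $m=0$ of the next result shows that it fails with just one.

**Theorem 4.** *Let $M:Z\to E$ be Lipschitz and strongly monotone. There is a pair over $Z$, with some bound $B$ and with*
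$$d_1=1,\qquad d_2=2N+1,\qquad V=E,\qquad P_V(\operatorname{dom}K)=Z,$$
*whose Lie–Trotter sum on $Z$ is the flow of $\dot z+Mz+N_Z(z)\ni0$. The error is $O(h^{1/4})$, as in Theorem 1.*

Here the projection $P_K$ is never needed. One follows the flow of $K$ for time $h$, sets the auxiliary variables to zero, and repeats.

Our last theorem gives limits on these constructions.

**Theorem 5.** *Let $m=0$ and $n=2$, let $Z$ be the disc $|z|\le\rho$, and let $S(t)$ be the rotation through the angle $\Lambda t/\rho$. For arbitrary $d_1,d_2$, let $K$ be closed and proper with $Z\subset\operatorname{dom}K$ and $|K|\le B$ on $\operatorname{dom}K$, and let $V\supset E$ be a product subspace. If the Lie–Trotter sum on $Z$ is $S$, then*

(i) $B\ge\rho\Lambda/2$; *and*

(ii) $V\ne E$.

By (i), the bound in Theorem 1 can be improved only by an absolute factor, and $K$ cannot in general be bounded on its domain in Theorem 3 if that domain is to contain $\operatorname{dom}M$. By (ii), "strongly monotone" cannot be weakened to "monotone" in Theorem 4.

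In Theorems 1, 2 and 4 the function $K$ has no subgradient at points of $Z$, since equivalent saddle functions agree wherever they have one [11, Corollary 37.4.1]. The convex theorem of [4] likewise requires no common point of subdifferentiability. We have not determined the least number of auxiliary variables needed.

**2. Proofs.** The plan is to prescribe, for each position and velocity of the desired flow, a small cycle in the auxiliary variables. Lemmas 1 and 2 produce a saddle function admitting all these cycles. Lemma 3 shows that the cycles determine the limit.

Lemma 1 is an envelope construction of a familiar kind. Compare the interpolation theorem of Krivchenko, Gasnikov and Kovalev [7, Theorem 3.2].

**Lemma 1.** *Let $(X_i,f_i)$ and $(Y_j,g_j)$ be nonempty families, where the $X_i$ and $Y_j$ are points, the $f_i$ are closed proper convex functions, and the $g_j$ are closed proper concave functions. Assume $f_i(Y_j)\le g_j(X_i)$ for all $i,j$. Then there is a closed proper class whose members all satisfy*
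$$K(X_i,\cdot)\ge f_i,\qquad K(\cdot,Y_j)\le g_j.\tag{1}$$

**Proof of Lemma 1.** Let $K_0(X,Y)$ be the supremum of $\sum\alpha_if_i(Y)$ over all representations $X=\sum\alpha_iX_i$ as a finite convex combination with positive weights, where $\sup\varnothing=-\infty$. This function is concave-convex. It satisfies (1), because
$$\sum\alpha_if_i(Y_j)\le\sum\alpha_ig_j(X_i)\le g_j(X).$$
The operation $\operatorname{cl}_2$ preserves the first inequality of (1) because $f_i$ is closed, and the second because it does not increase a function. Symmetrically, $\operatorname{cl}_1$ preserves both.

By [11, Theorems 34.1 and 34.2], $K=\operatorname{cl}_2\operatorname{cl}_1K_0$ is closed, and the members of its class lie between $\operatorname{cl}_2K$ and $\operatorname{cl}_1K$. So they satisfy (1). In particular $(X_i,Y_j)\in\operatorname{dom}K$, and $K$ is proper. ∎

Now let $\Gamma_1\subset R^{d_1}$ and $\Gamma_2\subset R^{d_2}$ be closed convex cones on which the first coordinate is nonnegative, and put
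$$\mathcal C=C\times\Gamma_1,\qquad\mathcal D=D\times\Gamma_2.$$
In the next lemma $C$ and $D$ need only be closed and convex. Let $\sigma(X)$ and $\sigma(Y)$ denote the first auxiliary coordinates of $X$ and $Y$.

A *sample* consists of a point $(X,Y)\in\mathcal C\times\mathcal D$ with $\sigma(X),\sigma(Y)>0$, a vector $(X^*,Y^*)$ and a number $\kappa$. It determines the affine functions
$$f(\cdot)=\kappa+\langle Y^*,\cdot-Y\rangle,\qquad g(\cdot)=\kappa+\langle X^*,\cdot-X\rangle .$$
Primes will always refer to a second sample, and dots will denote derivatives.

**Lemma 2.** *Let a nonempty family of samples satisfy $\Psi:=g'(X)-f(Y')\ge0$ for every ordered pair of its members.*

(i) *There is a closed proper $K$ with $\operatorname{dom}K\subset\mathcal C\times\mathcal D$ and $(X^*,Y^*)\in\partial K(X,Y)$ for every sample.*

(ii) *Suppose also that there are $B,c_0>0$ such that every sample satisfies*
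$$f\le B-c_0\frac{\sigma(\cdot)}{\sigma(X)}\ \text{ on }\mathcal D,\qquad g\ge-B+c_0\frac{\sigma(\cdot)}{\sigma(Y)}\ \text{ on }\mathcal C.\tag{2}$$
*Then $K$ can be chosen with $\operatorname{dom}K=\mathcal C\times\mathcal D$ and with properties* (a) *and* (c).

**Proof of Lemma 2.** Redefine each $f$ to be $+\infty$ off $\mathcal D$ and each $g$ to be $-\infty$ off $\mathcal C$, and apply Lemma 1 to the pairs $(X,f)$ and $(Y,g)$. Since $f(Y)=g(X)=\kappa$, assertion (i) follows from (1).

For (ii), put $L=\max\{B,B^2/c_0\}$. Enlarge the two families by attaching to every $X\in\mathcal C$ and every $Y\in\mathcal D$ the functions
$$f_X=\max\Big\{-B,\ B-L\frac{\sigma(\cdot)}{\sigma(X)}\Big\}\ \text{ on }\mathcal D,\qquad 
g_Y=\min\Big\{B,\ -B+L\frac{\sigma(\cdot)}{\sigma(Y)}\Big\}\ \text{ on }\mathcal C,$$
extended as before. Here $f_X=-B$ on $\mathcal D$ if $\sigma(X)=0$, and $g_Y=B$ on $\mathcal C$ if $\sigma(Y)=0$.

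We must check that $f(Y)\le g(X)$ when $f$ is attached to $X$, $g$ is attached to $Y$, and at least one of them is new. We always have $f(Y)\le B$ and $g(X)\ge-B$, so we may assume $f(Y)>-B$ and $g(X)<B$. Then $\sigma(X)$ and $\sigma(Y)$ are positive. With $r=\sigma(Y)/\sigma(X)$ we obtain
$$g(X)-f(Y)\ge c_1r+c_2/r-2B,$$
where $c_1,c_2\in\{c_0,L\}$ and at least one equals $L$. This is nonnegative, since $c_1c_2\ge B^2$.

Lemma 1 now gives $\operatorname{dom}K=\mathcal C\times\mathcal D$ and $|K|\le B$ on this set. It also gives $\underline K(X,Y)=-B$ there whenever $\sigma(X)=0<\sigma(Y)$. Lower semicontinuity of $\underline K(X,\cdot)$ yields $\underline K=-B$ on $Z$. The argument for $\overline K$ is symmetric. ∎

Our samples will all have the following form. Take $z=(x,y)$ and $v=(-u_1,u_2)$ in $E$, and write $u=(u_1,u_2)$. Given curves $\xi(\theta)\in\Gamma_1$ and $\eta(\theta)\in\Gamma_2$ and a number $\mu$, put
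$$X=(x,\xi),\quad Y=(y,\eta),\quad X^*=(u_1,\dot\xi),\quad Y^*=(u_2,-\dot\eta),\quad\kappa=\tfrac12\langle u,z\rangle+\mu .$$
Expanding the definition of $\Psi$ gives
$$\begin{aligned}\Psi={}&\tfrac12\langle v-v',z-z'\rangle+\tfrac12\big(\langle u',z\rangle-\langle u,z'\rangle\big)+\mu'-\mu\\
&+\langle\dot\xi',\xi-\xi'\rangle+\langle\dot\eta,\eta'-\eta\rangle .\end{aligned}\tag{3}$$
Monotonicity will control the first term. The second will be cancelled by letting the auxiliary variables rotate, in the spirit of the area effect familiar from averaging theory and geometric phases.

If $K$ is given by Lemma 2, the curve $\gamma=(x,\xi,y,\eta)$ satisfies
$$\dot\gamma+A_K\gamma\ni v.\tag{4}$$
An *$(h,\epsilon)$-cycle for $(z,v)$* is an absolutely continuous curve $\gamma$ on $[0,h]$ that satisfies (4) almost everywhere, together with
$$|\gamma-z|\le\epsilon,\qquad P_KP_V\gamma(h)=\gamma(0).$$
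The next proof uses the doubling of the time variable from Bénilan's uniqueness theorem for integral solutions [1].

**Lemma 3.** *Let $K$ be closed and proper, let $V\supset E$, and let $0<\epsilon\le1$. Let $z:[0,T+1]\to E$ be $\Lambda$-Lipschitz with $z(0)\in\operatorname{cl}\operatorname{dom}K$. If $(z(s),-\dot z(s))$ has an $(h,\epsilon)$-cycle for almost every $s$, then*
$$|F_h^kz(0)-z(kh)|\le c(\Lambda,T)\sqrt\epsilon\qquad(kh\le T).$$

**Proof of Lemma 3.** Define
$$w(t)=S_K(t-kh)P_KF_h^kz(0)\qquad(kh\le t<(k+1)h).$$
Let $\gamma$ be a cycle for $(z(s),v)$, where $v=-\dot z(s)$, and extend it periodically from $[0,h)$. For $t_1\le t_2$ we have
$$|w-\gamma|(t_2)\le|w-\gamma|(t_1)+\Lambda(t_2-t_1),\tag{5}$$
$$|w-\gamma|^2(t_2)\le|w-\gamma|^2(t_1)+2\int_{t_1}^{t_2}\langle v,\gamma(\theta)-w(\theta)\rangle\,d\theta.\tag{6}$$
Between multiples of $h$ these are the usual consequences of monotonicity [2, Lemme 3.1]. At a multiple of $h$, both curves undergo the same nonexpansive map $P_KP_V$.

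Put $d(t,s)=|w(t)-z(s)|$ and $\Delta=\sqrt\epsilon$. Let $\bar d=\sup_{t\le T+1}d(t,t)$, which is finite. By (5) and continuity in $s$,
$$d(t_2,s)\le d(t_1,s)+2\epsilon+\Lambda(t_2-t_1)\quad\text{for all }s.\tag{7}$$
Now let $[t,t+\Delta]\subset[0,T+1]$. On $[t,t+\Delta]^2$ we have $d\le\bar d+\Lambda\Delta$. Also $\partial_s(d^2)(\theta,s)=-2\langle v,z(s)-w(\theta)\rangle$. Replacing $\gamma$ by $z(s)$ in (6) therefore gives, for almost every $s\in[t,t+\Delta]$,
$$d(t+\Delta,s)^2-d(t,s)^2+\int_t^{t+\Delta}\partial_s(d^2)(\theta,s)\,d\theta\le4\epsilon\bar d+6\epsilon\Lambda\Delta+\epsilon^2.$$

Let $I(t)$ be the mean of $d^2$ over $[t,t+\Delta]^2$. This function is Lipschitz, and for almost every $t$ the integral of the last left-hand side over $s\in[t,t+\Delta]$ is $\Delta^2\dot I(t)$. Hence
$$\dot I\le4\Delta\bar d+(6\Lambda+1)\Delta^2 .$$
Put $b=2(1+\Lambda)\Delta$. Since $w(0)=z(0)$, (7) gives $d\le b$ on $[0,\Delta]^2$. It also gives $d(t+\Delta,t+\Delta)\le I(t)^{1/2}+b$. Thus
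$$\bar d\le b+\Big(b^2+(T+1)\big(4\Delta\bar d+(6\Lambda+1)\Delta^2\big)\Big)^{1/2},$$
and so $\bar d\le c(\Lambda,T)\Delta$. The lemma follows, because $F_h^kz(0)=P_Vw(kh-)$ for $k\ge1$ and $z(kh)\in V$. ∎

**Joint proof of Theorems 1 and 2.** For $S\in\mathcal S(Z,\Lambda)$, let $\mathcal G(S)$ be the set of pairs $(z,v)$ such that $z\in Z$ and
$$v=\lim_{t\downarrow0}(z-S(t)z)/t.$$
This set is monotone because $S(t)$ is nonexpansive, and $|v|\le\Lambda$ on it. Each trajectory is $\Lambda$-Lipschitz, so $(z(s),-\dot z(s))\in\mathcal G(S)$ for almost every $s$.

*The samples.* Identify $R^{2N+2}$ with $R^2\times\mathbb C^N$, the inner product on $\mathbb C^N$ being $\operatorname{Re}(\bar a\cdot a')$. Put
$$\Gamma_1=\Gamma_2=\Gamma=\{(\sigma,\nu,\zeta)\mid0\le4\nu\le\sigma,\ |\zeta|\le\sigma\},$$
$$c(\tau)=(4e^{\tau/8},e^{-\tau}),\qquad R=15\sqrt{\rho\Lambda},\qquad a=\frac{\Lambda z+i\rho u}{\sqrt{8\pi\rho\Lambda}} .$$
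For $|z|,|z'|\le\rho$ and $|v|,|v'|\le\Lambda$ we have $|a|\le R/53$ and
$$4\pi|a||a'|\le\rho\Lambda,\qquad4\pi\operatorname{Im}(\bar a\cdot a')=\tfrac12\big(\langle u',z\rangle-\langle u,z'\rangle\big).\tag{8}$$
For $h>0$ and $\tau=\theta/h\in[0,1]$, take $\mu=0$ and
$$\xi(\theta)=\sqrt h\,\big(Rc(\tau),\,e^{2\pi i\tau}a\big),\qquad\eta(\theta)=\sqrt h\,\big(Rc(\tau),\,e^{-2\pi i\tau}a\big).\tag{9}$$
These curves lie in $\Gamma$, and $|\gamma-z|\le7R\sqrt h$.

*The estimate for $\Psi$.* For two samples, possibly with different steps, write
$$\ell=\tfrac12\log(h'/h),\qquad\delta=\tau'-\tau,\qquad\chi=\cosh\ell-1.$$
The function
$$G(\tau,\tau')=\langle\dot c(\tau),c(\tau')\rangle=2e^{(\tau+\tau')/8}-e^{-(\tau+\tau')}$$
is symmetric and satisfies $1\le G\le3$. The $R^2$ coordinates contribute $R^2\Phi$ to the second line of (3), where
$$\begin{aligned}\Phi&=2\cosh\ell\;G(\tau,\tau')-G(\tau,\tau)-G(\tau',\tau')\\
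&=2\chi\,G(\tau,\tau')+(e^{-\tau}-e^{-\tau'})^2-2(e^{\tau/8}-e^{\tau'/8})^2\\
&\ge2\chi+\big(e^{-2}-e^{1/4}/32\big)\delta^2\ \ge\ 2\chi+\delta^2/11 .\end{aligned}\tag{10}$$
The $\mathbb C^N$ coordinates contribute
$$\operatorname{Re}\big[2\pi i\,(e^{-\ell+2\pi i\delta}+e^{\ell-2\pi i\delta})\,\bar a\cdot a'\big]=-4\pi\operatorname{Im}\big[\cosh(\ell-2\pi i\delta)\,\bar a\cdot a'\big].$$
Because the rotations in (9) are opposite, this has no term of first order in $(\ell,\delta)$. Indeed,
$$|\cosh(\ell-2\pi i\delta)-1|=\cosh\ell-\cos2\pi\delta\le\chi+20\delta^2 .$$
By the identity in (8), the value at $\ell=\delta=0$ cancels the second term of (3). Therefore
$$\Psi\ge\tfrac12\langle v-v',z-z'\rangle+R^2\Phi-4\pi|a||a'|(\chi+20\delta^2).\tag{11}$$
Since $R^2=225\rho\Lambda$ and $225/11>20$, we conclude from (8) and (10) that
$$\Psi\ge\tfrac12\langle v-v',z-z'\rangle+449\rho\Lambda\,\chi.\tag{12}$$

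*Condition* (2). For $\omega=(\sigma,\nu,\zeta)\in\Gamma$, both $\langle\dot\xi,\omega\rangle$ and $\langle\dot\eta,\omega\rangle$ are at least
$$\frac{R\sigma}{\sqrt h}\Big(\frac12-\frac14-\frac{2\pi}{53}\Big)\ge\frac{R\sigma}{8\sqrt h}.$$
Moreover $\sigma(X)=\sigma(Y)\ge4R\sqrt h$, and
$$\langle\dot\xi,\xi\rangle=\langle\dot\eta,\eta\rangle=R^2G(\tau,\tau)\le675\rho\Lambda .$$
The remaining terms of $f$ and $g$ have total absolute value at most $\frac52\rho\Lambda$. So (2) holds with $B=700\rho\Lambda$ and $c_0=R^2/2$.

*The subspace.* We have $\langle c(1)-c(0),c(0)\rangle=\int_0^1G(\tau,0)\,d\tau>0$. By the intermediate value theorem there is $\lambda>0$ such that
$$b=c(0)+\lambda(-1,4)\quad\text{satisfies}\quad\langle c(1)-b,b\rangle=0 .$$
Let $W=\operatorname{span}\{b\}\times\mathbb C^N$, $V_1=R^m\times W$ and $V_2=R^n\times W$. Positive multiples of $b$ violate $4\nu\le\sigma$, and negative multiples violate $\nu\ge0$. Hence $W\cap\Gamma=\{0\}$ and $V\cap(\mathcal C\times\mathcal D)=Z$.

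Projection onto $W$ takes $\xi(h)=\eta(h)=\sqrt h\,(Rc(1),a)$ to $\sqrt h\,(Rb,a)$. This point differs from $\xi(0)=\eta(0)$ by a positive multiple of $(-1,4,0)$, which is an outward normal to $\Gamma$ at $\xi(0)$. Thus $\gamma(0)$ is the point of $\mathcal C\times\mathcal D$ nearest to $P_V\gamma(h)$. Consequently $\gamma$ is an $(h,7R\sqrt h)$-cycle for any $K$ obtained from these samples by Lemma 2.

*Conclusion for Theorem 1.* Use the samples (9) for all $h>0$ and all $(z,v)\in\mathcal G(S)$. By (12) we have $\Psi\ge0$. Lemma 2(ii) supplies the pair, and Lemma 3 gives the error bound.

*Conclusion for Theorem 2.* With the topology of locally uniform convergence on $[0,\infty)\times Z$, the space $\mathcal S(Z,\Lambda)$ is separable and metrizable. Choose a sequence $(S_j)$ every tail of which is dense. For
$$h\in H_j=[8^{-j},2\cdot8^{-j}]$$
use the samples (9) with $(z,v)\in\mathcal G(S_j)$, and use no other steps.

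Two samples with the same $j$ satisfy $\Psi\ge0$ as before. For different $j$ we have $|\ell|\ge\log2$, so $\chi\ge1/4$, and (12) gives $\Psi\ge(-2+449/4)\rho\Lambda>0$. Lemmas 2 and 3 now provide one pair such that, for each $T$,
$$\sup_{h\in H_j}\ \sup_{z\in Z,\ kh\le T}|F_h^kz-S_j(kh)z|\to0\qquad(j\to\infty).$$
The first assertion follows from density. For the second, note that for fixed $t>0$ and large $j$ the interval $H_j$ contains a number $t/k$. ∎

**Proof of Theorem 3.** Keep $\Gamma$, $c$ and $V$, but take $C=R^m$ and $D=R^n$. In (9) use
$$R=h^{-\alpha/2},\qquad\alpha=1/100,\qquad a=(z+iu)/\sqrt{8\pi}.$$
At step $h$, admit the pairs with $v\in Mz$ and $|z|,|v|\le R/30$. The curves still lie in $\Gamma$, the identity in (8) still holds, and $4\pi|a||a'|\le RR'/900$.

Write $q(\tau)=G(\tau,\tau)$. Since $R/R'=e^{\alpha\ell}$, the term $R^2\Phi$ in (11) is replaced by
$$RR'\big[\Phi-(\cosh\alpha\ell-1)(q(\tau)+q(\tau'))-\sinh\alpha\ell\;(q(\tau)-q(\tau'))\big].$$
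We have $q\le3$ and $|\dot q|\le3$. Comparison of power series gives $\cosh\alpha\ell-1\le\alpha^2\chi$ and $\sinh^2\alpha\ell\le2\alpha^2\chi$. By (10), the bracket is at least
$$2\chi+\delta^2/11-6\alpha^2\chi-\tfrac32\alpha(\delta^2+2\chi)\ \ge\ \chi+\delta^2/22 .$$
This dominates $(\chi+20\delta^2)/900$, so $\Psi\ge0$.

Take $K$ from Lemma 2(i). Each $\gamma(0)$ lies in $\operatorname{dom}K\subset\mathcal C\times\mathcal D$, so it is still the projection of $P_V\gamma(h)$ onto $\operatorname{cl}\operatorname{dom}K$. The curves are thus cycles with $\epsilon=7h^{(1-\alpha)/2}$. Letting $h\to0$ shows that $\operatorname{dom}M\subset\operatorname{cl}\operatorname{dom}K$.

A trajectory starting in $\operatorname{dom}M$ is Lipschitz and satisfies $-\dot z\in Mz$ almost everywhere. On a bounded interval, almost all its pairs $(z,-\dot z)$ are therefore admitted once $h$ is small, and Lemma 3 applies. Nonexpansiveness extends the convergence to $\operatorname{cl}\operatorname{dom}M$. ∎

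**Proof of Theorem 4.** Take $v=Mz$ for $z\in Z$. By the hypotheses on $M$, we can choose $\omega>0$ so large that $a=(z-iu)/\sqrt\omega$ satisfies
$$2|a-a'|^2\le\langle v-v',z-z'\rangle.\tag{13}$$
Put $\beta=1+i\omega$ and $r=(R^2-|\beta|^2|a|^2)^{1/2}$. Since $a$ is bounded, we can choose $R$ so large that always
$$r\ge R/2\ge2|\beta||a|,\qquad|r-r'|\le|a-a'|,$$
$$rr'-|\beta|^3|a||a'|\ge R^2/2,\qquad|\beta|^2|a-a'|\le R .$$
Let $\Gamma_1=[0,\infty)$ and $\Gamma_2=\{(\sigma,\zeta)\in R^1\times\mathbb C^N\mid|\zeta|\le\sigma\}$. For $\theta>0$ take
$$\xi=R\sqrt\theta,\qquad\eta=(r\sqrt\theta,\ \theta^{\beta/2}a),\qquad\mu=-\tfrac14(r^2+|a|^2).$$
With $\ell=\frac12\log(\theta'/\theta)$, twice the second line of (3) equals
$$R^2(e^{-\ell}-1)+rr'e^\ell-r^2+\operatorname{Re}\big(\bar\beta e^{\beta\ell}\,\bar a\cdot a'\big)-|a|^2 .$$
Put $\varphi(s)=e^s-1-s$. Using $\omega\operatorname{Im}(\bar a\cdot a')=\langle u,z'\rangle-\langle u',z\rangle$ and $r^2+|\beta|^2|a|^2=R^2$, we find
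$$\begin{aligned}2\Psi={}&\langle v-v',z-z'\rangle-\tfrac12\big(|r-r'|^2+|a-a'|^2\big)\\
&-\tfrac\ell2\big(|r-r'|^2+|\beta|^2|a-a'|^2\big)\\
&+R^2\varphi(-\ell)+rr'\varphi(\ell)+\operatorname{Re}\big(\bar\beta\varphi(\beta\ell)\,\bar a\cdot a'\big).\end{aligned}$$
Taylor's formula with integral remainder gives $|\varphi(\beta\ell)|\le|\beta|^2\varphi(\ell)$, because $\operatorname{Re}\beta=1$. The last line is therefore at least $\frac12R^2(\varphi(\ell)+\varphi(-\ell))\ge\frac12R^2\ell^2$. By (13),
$$2\Psi\ge|a-a'|^2-|\beta|^2|a-a'|^2|\ell|+\tfrac12R^2\ell^2\ge|a-a'|^2-\frac{|\beta|^4|a-a'|^4}{2R^2}\ge0 .$$

The inner product of $\dot\xi$ or $\dot\eta$ with a point of the corresponding cone having first coordinate $\sigma$ is at least $R\sigma/(8\sqrt\theta)$. Also $\sigma(X),\sigma(Y)\ge R\sqrt\theta/2$, while $\langle\dot\xi,\xi\rangle$ and $\langle\dot\eta,\eta\rangle$ are at most $R^2/2$. So (2) holds with $c_0=R^2/16$ and some $B$. Lemma 2(ii) gives a pair with $V=E$ and $P_V(\operatorname{dom}K)=Z$.

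The curve $\gamma$ is absolutely continuous on $[0,h]$, and $P_V\gamma(h)=z=\gamma(0)$. It is therefore an $(h,2R\sqrt h)$-cycle for $(z,Mz)$. A vector of $N_Z(z)$ is normal to $\operatorname{dom}K$ at every $\gamma(\theta)$. By the maximality of $A_K$, the same curve is thus a cycle for every $(z,v)$ with $v\in Mz+N_Z(z)$. The trajectories of $M+N_Z$ have speed at most $\max_Z|M|$, and Lemma 3 completes the proof. ∎

**Proof of Theorem 5.** Let $w=(X,Y)$, $v\in A_Kw$ and $p=(p_1,p_2)\in\operatorname{dom}K$. The subgradient inequalities give
$$\langle v,p-w\rangle\le K(X,p_2)-K(p_1,Y)\le2B.\tag{14}$$
Integrating along the flow and using density, we obtain
$$|S_K(t)w-p|^2\le|w-p|^2+4Bt\qquad(w\in\operatorname{cl}\operatorname{dom}K).\tag{15}$$
Both projections fix the points of $Z$. Hence $|S(t)z-p|^2\le|z-p|^2+4Bt$ for $z,p\in Z$. Write $S(t)=e^{-tM}$, with $M$ skew. Differentiation at $t=0$ gives $\langle Mz,p\rangle\le2B$, and the maximum of the left side is $\rho\Lambda$. This proves (i).

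For (ii), suppose $V=E$. The maps $M_h=(I-F_h)/h$ are monotone on $E$. We first show that
$$M_hz\to Mz\qquad(z\in\operatorname{int}Z),\tag{16}$$
the interior being taken in $E$.

By (15), $\langle M_hz,p-z\rangle\le2B$ for $z,p\in Z$. Thus the $M_h$ are uniformly bounded on compact subsets of $\operatorname{int}Z$. For $z'\in\operatorname{int}Z$ and small $t$, the iterates $F_h^jz'$ with $jh\le t$ consequently stay within $O(t)$ of $z'$. Monotonicity gives
$$\langle M_hz-M_hF_h^jz',\,z-z'\rangle\ge-O(t),$$
uniformly in $h$ and $j$. The average of $M_hF_h^jz'$ over $0\le j<k=\lfloor t/h\rfloor$ is $(z'-F_h^kz')/(kh)$. Letting $h\to0$ and then $t\to0$, we see that every cluster point $v$ of $M_hz$ satisfies $\langle v-Mz',z-z'\rangle\ge0$ for all $z'\in\operatorname{int}Z$. Hence $v=Mz$, which proves (16).

Next let $z,z'\in\operatorname{int}Z$, and put $r(\theta)=S_K(\theta)z-S_K(\theta)z'-(z-z')$. By nonexpansiveness, (16) and the skewness of $M$,
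$$|r(\theta)|^2\le-2\langle r(\theta),z-z'\rangle=2\theta\langle M_\theta z-M_\theta z',z-z'\rangle=o(\theta).\tag{17}$$

Fix $z_1,z_2,z_3\in\operatorname{int}Z$, with indices read modulo 3. For each $h$, let $w_i=(X_i,Y_i)$ be a trajectory of $S_K$ starting at a point of $\operatorname{dom}A_K$ within $h^2$ of $z_i$. These curves are Lipschitz. By (17), uniformly on $[0,h]$,
$$X_{i+1}-X_i=o(\sqrt h),\qquad Y_{i+1}-Y_i=z_{i+1}-z_i+o(\sqrt h).\tag{18}$$

Their lengths on $[0,h]$ are $O(\sqrt h)$. To see this, choose a closed ball in the affine hull of $\operatorname{dom}K$, with center $p_0$ and radius $r_0>0$, contained in $\operatorname{dom}K$. Taking $p=p_0-r_0\dot w_i/|\dot w_i|$ in (14) wherever $\dot w_i\ne0$ gives
$$r_0|\dot w_i|+\langle\dot w_i,w_i-p_0\rangle\le2B .$$
The claim follows on integrating, since $|w_i(h)-w_i(0)|^2\le4Bh$ by (15).

Finally, for almost every time,
$$K(w_i)-\langle\dot Y_i,Y_{i+1}-Y_i\rangle\le K(X_i,Y_{i+1})\le K(w_{i+1})+\langle\dot X_{i+1},X_i-X_{i+1}\rangle .$$
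Sum over $i$ and integrate over $[0,h]$. By (18) and the bound on the lengths,
$$\sum_i\langle w_i(h)-w_i(0),\,z_{i+1}-z_i\rangle\ge-o(h).$$
Dividing by $h$ and using (16), we get $\sum_i\langle Mz_i,z_{i+1}-z_i\rangle\le0$. But for $z_1=0$, $z_2\ne0$ small and $z_3=Mz_2$, this sum equals $|Mz_2|^2>0$. The contradiction proves (ii). ∎

**The formula under McLinden's hypothesis.** We close with the standard argument promised in §1. By [10, Theorem 1], the operator $A=A_{K_1}+A_{K_2}$ is that of $[K_1+K_2]$, so it is maximal monotone. By the nonlinear Chernoff theorem [2, Théorème 4.3], it suffices to show that for each $\lambda>0$ and each $a$ the solution of
$$w_h+\frac\lambda h(w_h-F_hw_h)=a$$
tends to $(I+\lambda A)^{-1}a$.

Let $\gamma_1,\gamma_2$ be the two arcs of flow traversed in computing $F_hw_h$, and let $v_i\in A_{K_i}z$. Monotonicity gives
$$\langle w_h-a,w_h-z\rangle\le\frac\lambda{2h}\big(|F_hw_h-z|^2-|w_h-z|^2\big)\le\frac\lambda h\sum_i\int_0^h\langle v_i,z-\gamma_i\rangle\,d\theta .$$
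Since $|\gamma_i-z|\le|w_h-z|+O(h)$, the $w_h$ are bounded. A cluster point $w$ is fixed by $P_{K_2}P_{K_1}$. As the closed domains meet, $w$ lies in both, and the two arcs shrink to $w$ along the corresponding sequence. Hence
$$\langle(a-w)/\lambda-v_1-v_2,\ w-z\rangle\ge0,$$
and maximality gives $w=(I+\lambda A)^{-1}a$.
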